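# Optimal Common Biases of Information Providers Beyond Binary Events: Majority Priors and Projective Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a rational-information-consumer (RIC) that deduces an event from the conditionally independent reports of $n$ biased-information-providers (BIPs) with error rates $r_1,\dots,r_n$. For binary events, Kesavareddigari and Eryilmaz showed that the best BIPs are fully biased against the a-priori likely outcome. We study how far this rule can be improved when there are $M$ outcomes. We assume that the BIPs share one pattern of errors, and that each report, taken alone, is both a maximum-likelihood and a maximum-a-posteriori guess.

First, for small error rates and $n\ge2$, we prove that the binary rule stays optimal if and only if the likeliest outcome has prior at least $1/2$. Then, for a uniform prior on $M=q^2+q+1\ge3$ outcomes, with $q>0$ real, we prove that the RIC errs with probability at least $q\prod_i(r_i/q)$, for every $n$ and all error rates. For $n\ge2$, *equality holds exactly when the errors are spread evenly over the lines of a projective plane of order $q$*. Finally, for every prior, small error rates and large $M$, we determine the best error exponent of identical BIPs to within $0.49$ nats.

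## I. Introduction

An RIC, such as a social network user or the fusion center of a sensor network, learns about an event through BIPs that sometimes report it wrongly. Two BIPs can be wrong equally often and still differ in which mistakes they make. Kesavareddigari and Eryilmaz [1] showed that this difference matters greatly. For a $0/1$ event with priors $\rho_0\ge\rho_1$, the best BIPs err only when the event is $0$. For error rates $r_i\le\rho_1$, the RIC then errs with probability $\rho_0\prod_i(r_i/\rho_0)$. At a common error rate $r$, its gain over unbiased BIPs grows with exponent $\frac12\ln\big(4\rho_0^2(\frac1r-1)\big)$ per BIP.

Many events have more than two outcomes, such as the winner of an election or the class of a target. Our goal is to find how much a common bias can then gain, and which bias gains the most. The problem is related to three topics: Information Fusion, Information Leakage, and Extremal Combinatorics.

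In information fusion, sharp error bounds are available for binary experts with given biases [2]. For given $M$-ary channels, the error exponent is the least pairwise Chernoff information [3], [4]. For one observation, Pinelis [5] gives exact bounds on the error in terms of pairwise total variation distances. We instead fix the error rates and optimize over the channels.

In information leakage, Chatzikokolakis et al. [6] reduce a worst-case risk to two-point priors, and show that the least overlap between two rows of a channel is supermultiplicative. We use both ideas. That least overlap can be zero at a positive error rate, so it gives no bound in terms of $r$. The works [7], [8] optimize repeated observations under a constraint on the alphabet size alone. Projective geometries have also been used to design locally private channels [9].

In combinatorics, Reiman [10], refining [11], showed that $M$ subsets of an $M$-set that pairwise share at most one point have total size at most $M(q+1)$, with equality for projective planes. This settles our problem among channels whose row supports have that property. The difficulty is to handle all other channels, and these are sometimes strictly better (Section V).

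Our contributions, under the assumptions of Section II, are as follows.

- For small error rates, full bias against the likeliest outcome is optimal exactly when $\rho_0\ge\frac12$ (cf. Theorem 1).
- For a uniform prior, we give a lower bound valid for every $n$ and all error rates. Projective planes, and only they, attain it when $n\ge2$ (cf. Theorem 2).
- For a uniform prior and fixed $r$, the best gain over unbiased BIPs has exponent $\frac12\ln M+o(1)$. For general priors and small $r$, we find the best exponent up to an additive constant (cf. Theorem 3).

Section II introduces the model, and Section III states the results. Section IV contains the proofs, and Section V gives numerical examples.

## II. System Model

**Multi-Channel Communication Model:** The event $X$ takes values in $\mathcal X=\{0,\dots,M-1\}$, with $M\ge2$ and priors $\rho_0\ge\dots\ge\rho_{M-1}=\rho_{\min}>0$. BIP $i$ reports $Y_i\in\mathcal X$ through a channel $w^{(i)}_{xy}=P(Y_i=y\mid X=x)$. The reports are independent given $X$. A sum over $x\ne y$ with both indices free runs over ordered pairs.

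**Decision Policy:** The RIC knows the priors and the channels, and uses an error-optimal policy. For a nonnegative vector $v$, let
$$\Phi(v)=\sum_xv_x-\max_xv_x=\min_x\sum_{x':\,x'\ne x}v_{x'}.$$
The second form shows that $\Phi$ is nondecreasing, homogeneous and superadditive. The RIC's probability of error is
$$P_e=\sum_{\mathbf y\in\mathcal X^n}\Phi\Big(\big(\rho_x\textstyle\prod_iw^{(i)}_{xy_i}\big)_{x\in\mathcal X}\Big).$$

**Channel Error Rate and Bias:** The error rate of a channel is $r=\sum_{x\ne y}\rho_xw_{xy}$. We always assume $r>0$.

**Definition 1 (Bias).** The *bias* of a channel is the array $b_{xy}=w_{xy}/r$, $x\ne y$. The channel is *unbiased* if all these entries equal $1/(M-1)$. BIPs are *similarly biased* if they have the same bias. Their error rates may differ.

**Credibility:** A BIP that always swaps two labels has a positive error rate but hides nothing. In [1], such BIPs are removed by relabeling their reports. We use the following condition.

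**Definition 2 (Credible Channels).** A nonnegative matrix $W$ is *credible* if
$$w_{yy}\ge w_{xy}\quad\text{and}\quad\rho_yw_{yy}\ge\rho_xw_{xy}\qquad\text{for all }x,y.\tag{1}$$
A system of BIPs is *admissible* if its channels are credible and similarly biased.

Every channel with $r\le\rho_{\min}$ is credible. Indeed, for $x\ne y$ we have $\rho_y(1-w_{yy})+\rho_xw_{xy}\le r\le\min\{\rho_x,\rho_y\}$, which implies both inequalities.

## III. Main Results

### A. Characterization of the Decision Rule for Linear Biases

By (1), it is optimal to decide $y$ whenever all BIPs report $y$. For the following biases, these unanimous reports are the only source of error.

Call a family of sets $L_x\subseteq\mathcal X$, $x\in\mathcal X$, *linear* if $x\in L_x$ and $|L_x\cap L_{x'}|\le1$ for $x\ne x'$. Suppose that
$$\Lambda=\sum_x\rho_x(|L_x|-1)$$
is positive. The bias of the family is $b_{xy}=1/\Lambda$ for $y\in L_x\setminus\{x\}$, and $0$ otherwise. Two different reports lie together in at most one $L_x$, so any disagreement reveals $X$. Hence an admissible system with this bias has
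$$P_e=\Lambda\prod_{i=1}^n\frac{r_i}{\Lambda}.\tag{2}$$

We use three linear families.

1. The *star* has $L_0=\mathcal X$ and $L_x=\{x\}$ otherwise, so $\Lambda=(M-1)\rho_0$. It is fully biased against the likeliest outcome. For $M=2$, it is the S-channel of [1].
2. The *near-pencil*, for $M\ge3$, has $L_0=\mathcal X\setminus\{1\}$, $L_1=\{0,1\}$, and $L_x=\{1,x\}$ for $x\ge2$. Here $\Lambda=(M-1)\rho_0+1-2\rho_0$.
3. A *projective plane* of order $q$, defined next, has $\Lambda=q$.

A *symmetric design* with block size $k$ consists of $M$ subsets of $\mathcal X$ of size $k$, such that every point lies in $k$ subsets and any two subsets share the same number $\lambda$ of points. Counting gives $\lambda(M-1)=k(k-1)$. By Hall's theorem, the subsets can be indexed so that $x\in L_x$. A projective plane of order $q$ is the case $k=q+1$, $\lambda=1$. We count the triangle as the plane of order $1$.

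### B. Impact of Channel Biases on Optimal Performance

**Theorem 1 (Full bias against the likeliest outcome needs a majority prior).**

*(a) If $\rho_0\ge\frac12$, every admissible system satisfies*
$$P_e\ge(M-1)\rho_0\prod_{i=1}^n\frac{r_i}{(M-1)\rho_0}.$$
*The star attains this bound whenever all $r_i\le(M-1)\rho_{\min}$.*

*(b) If $\rho_0<\frac12$, $n\ge2$ and all $r_i\le\rho_{\min}$, the near-pencil has strictly smaller error than the star. For $M=3$, it is optimal among admissible systems, with $P_e=\prod_ir_i$.*

Our main result treats the opposite extreme, in which no outcome is favored.

**Theorem 2 (Projective planes are the optimal biases for a uniform prior).** *Let the prior be uniform on $M\ge3$ outcomes, and let $q>0$ be the real number with $q^2+q+1=M$. Every admissible system satisfies*
$$P_e\ge q\prod_{i=1}^n\frac{r_i}{q}.\tag{3}$$
*For $n\ge2$, equality holds if and only if $q$ is an integer and the common bias is that of a projective plane of order $q$. Channels with this bias are credible exactly when $r_i\le q/(q+1)$.*

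Planes exist for every prime power $q$. So (3) is the exact optimum for $M=3,7,13,21,31,57,\dots$, for every $n$ and all error rates up to $q/(q+1)$. Under a uniform prior the star has $\Lambda<1$. Wherever both are credible, a plane therefore improves on the star by a factor of at least $q^{n-1}$. There are no planes of order $6$ [12] or $10$ [13], so (3) is strict for $M=43$ and $M=111$ when $n\ge2$.

*Note:* A common bias cannot be dropped when $M\ge3$. Let BIP 1 err only by reporting $1$ when $X=0$, and let BIP 2 err only by reporting $2$ when $X=0$. Their two reports always determine $X$. Thus the optimality of similar biases found in [1] is special to binary events.

The bounds do degrade continuously. For arbitrary credible BIPs, the lower bounds of Theorems 1 and 2 hold with each $r_i$ replaced by $\sigma r_i$, where
$$\sigma=\sum_{x\ne y}\rho_x\min_ib^{(i)}_{xy}.$$
Similarly biased BIPs have $\sigma=1$.

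### C. Gains of Optimally Biased Channels over Unbiased Channels

For $n$ copies of a channel $W$, let $E(W)=\liminf_n-\frac1n\ln P_e$. Let $E^*$ be the supremum of $E(W)$ over credible channels with error rate $r$.

**Theorem 3 (Best error exponent of identical BIPs).**

*(a) For any prior and $r\le\rho_{\min}$, put $B=\max\{M\rho_0,\sqrt M\}$. Then*
$$(1-\delta_M)B\ \le\ re^{E^*}\ \le\ \min\Big\{\tfrac{1+\sqrt5}{2}B,\ M\rho_0+\sqrt M\Big\},$$
*where $\delta_M$ depends only on $M$ and tends to $0$ as $M\to\infty$.*

*(b) For a uniform prior, $M\ge3$, $r<1-1/M$, and $q$ as in Theorem 2,*
$$E^*\le\ln\frac{\min\{q,\ (M-1)(1-r)\}}{r}.$$
*When $r\le q/(q+1)$, equality holds if and only if a projective plane of order $q$ exists. When $r>q/(q+1)$, it holds if and only if a symmetric design on $M$ points with block size $1/(1-r)$ exists. For fixed $r\in(0,1)$, we have $E^*=\ln(\sqrt M/r)+o(1)$ as $M\to\infty$.*

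Since $\ln\frac{1+\sqrt5}2<0.49$, part (a) determines $E^*$ to within $0.49$ nats for large $M$. It determines $E^*$ to within $o(1)$ if $\rho_0\sqrt M$ tends to $0$ or to $\infty$.

To compare with unbiased BIPs, recall from [3] that a channel with distinct, positive rows has
$$E(W)=-\ln\max_{x\ne x'}\min_{0\le s\le1}\sum_yw_{xy}^sw_{x'y}^{1-s}.$$
For the unbiased channel, symmetry and convexity place the minimum at $s=\frac12$. A channel with exponent $\ln(\Lambda/r)$ therefore gains over the unbiased one with exponent
$$\ln\left[\frac{\Lambda}{M-1}\left(M-2+2\sqrt{(M-1)\left(\tfrac1r-1\right)}\right)\right].$$
For $M=2$ and $\Lambda=\rho_0$, this is the exponent of [1]. For a uniform prior and fixed $r$, its largest value is $\frac12\ln M+o(1)$.

## IV. Lower Bounds on Error Probability

For a nonnegative matrix $U$, whose rows need not sum to one, define
$$u_x(\mathbf y)=\prod_iu_{xy_i},\qquad F_n(U)=\sum_{\mathbf y\in\mathcal X^n}\Phi\big((\rho_xu_x(\mathbf y))_x\big).$$
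Write $F_n=C_n+D_n$, where $C_n$ collects the unanimous $\mathbf y$ and $D_n$ collects the rest. If $U$ is credible, then $C_n(U)=\sum_{x\ne y}\rho_xu_{xy}^n$ and $F_1=C_1$.

Given credible BIPs, set $u_{xy}=\min_iw^{(i)}_{xy}/r_i$ for all $x,y$, including $x=y$. This matrix is credible and has $F_1(U)=\sigma$. Monotonicity and homogeneity of $\Phi$ give $P_e\ge F_n(U)\prod_ir_i$. So the lower bounds of Theorems 1 and 2, including their versions with $\sigma$, follow from
$$F_n(U)\ge\Lambda\left(\frac{F_1(U)}{\Lambda}\right)^n\quad\text{for every credible }U,\tag{4}$$
with the appropriate $\Lambda$. In proving (4), we may assume $n\ge2$ and $F_1(U)>0$.

### A. Optimality of full bias under a majority prior

*Proof of Theorem 1.* Let $e_x$ denote a unit vector. Suppose that the prior can be written as
$$\boldsymbol\rho=\sum_j\mu_j(e_{x_j}+\kappa e_{z_j}),\qquad\mu_j\ge0,\quad x_j\ne z_j,\quad0<\kappa\le1,$$
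and that every pair $(x,z)=(x_j,z_j)$ satisfies
$$\kappa u_{zx}\le u_{xx},\qquad u_{xz}\le\kappa u_{zz}.\tag{5}$$
We first show that (4) then holds with $\Lambda=(M-1)\sum_j\mu_j$.

For the $j$-th pair, put $a_y=u_{xy}$, $c_y=\kappa u_{zy}$ and $m_y=\min\{a_y,c_y\}$, suppressing the index $j$. Since $\kappa\ge\kappa^n$,
$$C_n\ge\sum_j\mu_j\Big[\sum_{y:\,y\ne x}a_y^n+\sum_{y:\,y\ne z}c_y^n\Big].$$
By superadditivity,
$$\Phi\big((\rho_{x'}u_{x'}(\mathbf y))_{x'}\big)\ge\sum_j\mu_j\min\{u_x(\mathbf y),\kappa u_z(\mathbf y)\}\ge\sum_j\mu_j\prod_im_{y_i}.$$
Summing over the non-unanimous $\mathbf y$ gives
$$D_n\ge\sum_j\mu_j\Big[\Big(\sum_ym_y\Big)^n-\sum_ym_y^n\Big].$$
By (5), $m_x=c_x$ and $m_z=a_z$. Adding the two bounds therefore yields
$$F_n(U)\ge\sum_j\mu_j\Big[\sum_{y\notin\{x,z\}}\max\{a_y,c_y\}^n+\Big(\sum_ym_y\Big)^n\Big].$$
Each bracket is a sum of $M-1$ $n$-th powers, and the right side equals $F_1(U)$ when $n=1$. Jensen's inequality now gives (4).

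(a) Take $\kappa=(1-\rho_0)/\rho_0$ and the pairs $(0,z)$, $z\ne0$, with weights $\rho_z/\kappa$. These weights sum to $\rho_0$. Condition (5) follows from (1), because $\rho_z/\rho_0\le\kappa\le1$. This proves the bound.

If $r_i\le(M-1)\rho_{\min}$, then also $r_i\le1-\rho_0\le\rho_0$. Hence the star defines valid, credible channels, and (2) gives equality.

(b) The near-pencil has the larger $\Lambda$, so (2) gives the first assertion. For $M=3$, take $\kappa=1$, and give each of the three pairs the weight $\frac12-\rho_t$, where $t$ is the outcome it omits. These weights sum to $\frac12$. So (4) holds with $\Lambda=1$, which is the value of the near-pencil. ∎

### B. Optimality of projective planes under a uniform prior

We represent the rows of a credible matrix $V$ by the sets
$$S_x=\{(y,t):y\in\mathcal X,\ 0<t\le v_{xy}\},$$
with counting measure in $y$ and Lebesgue measure in $t$. We write $|S|$ for this measure, so that $|S_x\cap S_{x'}|=\sum_y\min\{v_{xy},v_{x'y}\}$.

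If the off-diagonal entries of $V$ are at most $1$, let $\hat S_x$ be the sets obtained after resetting the diagonal entries to $1$. They cover $\Omega=\mathcal X\times(0,1]$, which has measure $M$. Moreover,
$$\hat S_x\cap\hat S_{x'}=S_x\cap S_{x'}\qquad(x\ne x'),\tag{6}$$
because a diagonal entry is largest in its column both before and after the reset. Let $\nu(\omega)$ be the number of sets $\hat S_x$ that contain $\omega$.

**Claim 1.** *Suppose that $\nu=q+1$ almost everywhere and $|\hat S_x\cap\hat S_{x'}|=1$ for all $x\ne x'$. Then the off-diagonal entries of $V$ are $0$ or $1$, and the sets $L_x=\{x\}\cup\{y\ne x:v_{xy}=1\}$ form a projective plane of order $q$.*

*Proof.* An off-diagonal entry in $(0,1)$ would make $\nu(y,t)$ jump inside $(0,1)$. So these entries are $0$ or $1$, every point lies in $q+1$ of the sets $L_x$, and any two of the sets share exactly one point. Counting the other sets that meet $L_x$ gives $q|L_x|=M-1$. Hence $|L_x|=q+1$. ∎

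The next claim is the main step. It uses the device of dividing by a multiplicity, familiar from de Caen's bound on a union [14].

**Claim 2.** *Let the prior be uniform and $n\ge2$. Let $V$ be credible, with entries in $[0,1]$ and $\sum_{x\ne y}v_{xy}=Mq$. Then $F_n(V)\ge q$. Equality implies the hypotheses of Claim 1.*

*Proof.* For $\boldsymbol\omega\in\Omega^n$, let $N(\boldsymbol\omega)$ count the $x$ with $\boldsymbol\omega\in S_x^n$. Over a fixed $\mathbf y$, the sets $S_x^n$ are boxes of volumes $v_x(\mathbf y)$. The integral of $(N-1)^+$ there is the sum of these volumes minus the volume of their union. The union is at least as large as the largest box, so
$$MF_n(V)\ge\int_{\Omega^n}(N-1)^+=\sum_{x\ne x'}\int_{(S_x\cap S_{x'})^n}\frac1N.$$
Since $S_x\subseteq\hat S_x$, we have
$$N(\boldsymbol\omega)\le\min_i\nu(\omega_i)\le\prod_i\nu(\omega_i)^{1/n}.$$
Together with (6), this gives
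$$MF_n(V)\ge\sum_{x\ne x'}I_{xx'}^n,\qquad I_{xx'}=\int_{\hat S_x\cap\hat S_{x'}}\nu^{-1/n}.$$

The mean of $\nu$ on $\Omega$ is $(M+Mq)/M=q+1$. The function $s^{2-1/n}-s^{1-1/n}$ is strictly convex for $s>0$. Using $q(q+1)=M-1$, Jensen's inequality gives
$$\sum_{x\ne x'}I_{xx'}=\int_\Omega\nu(\nu-1)\nu^{-1/n}\ge M(M-1)(q+1)^{-1/n}.$$
A second application, over the $M(M-1)$ ordered pairs, yields
$$\sum_{x\ne x'}I_{xx'}^n\ge\frac{M(M-1)}{q+1}=Mq.$$
Equality in the first application forces $\nu=q+1$ almost everywhere. Equality in the second then forces $I_{xx'}=(q+1)^{-1/n}$ for every pair, that is, $|\hat S_x\cap\hat S_{x'}|=1$. ∎

It remains to treat matrices whose entries have very different sizes. We truncate at the level where Claim 2 applies, and charge the excess to unanimous reports.

*Proof of Theorem 2.* Let $U$ be credible. Put $A=\sum_{x\ne y}u_{xy}=MF_1(U)$ and $Z=Mq$. Inequality (4) with $\Lambda=q$ reads
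$$MF_n(U)\ge Z(A/Z)^n.\tag{7}$$
If $U$ has fewer than $Z$ positive off-diagonal entries, Jensen's inequality already gives $MC_n(U)>Z(A/Z)^n$.

Otherwise, consider $h(T)=\sum_{x\ne y}\min\{u_{xy}/T,1\}$. This function is continuous, is at least $Z$ for small $T>0$, and tends to $0$ as $T\to\infty$. Choose $T$ with $h(T)=Z$. The matrix $v_{xy}=\min\{u_{xy}/T,1\}$ satisfies the hypotheses of Claim 2.

Let $t_1,\dots,t_\ell$ be the off-diagonal entries of $U$ that exceed $T$. From $h(T)=Z$, we obtain
$$\ell\le Z,\qquad(Z-\ell)T+\sum_jt_j=A.\tag{8}$$
Since $U\ge TV$ entrywise, $D_n(U)\ge T^nD_n(V)$. Also,
$$MC_n(U)=T^nMC_n(V)+\sum_j(t_j^n-T^n).$$
Adding these relations and applying Claim 2,
$$MF_n(U)\ge T^nZ+\sum_j(t_j^n-T^n)=(Z-\ell)T^n+\sum_jt_j^n.$$
By (8) and Jensen's inequality with total weight $Z$, this proves (7), and hence (3).

Suppose that (3) is an equality with $n\ge2$. Then (7) is an equality for the matrix $U$ of the system, whose off-diagonal entries are the common bias. So we are in the second case, and Claim 2 is tight for $V$. By Claim 1, the off-diagonal support of $V$ comes from a projective plane and has exactly $Z$ entries. The matrix $U$ has the same support. Finally, $MC_n(U)\le Z(A/Z)^n$ forces these $Z$ entries of $U$ to be equal. So the bias is that of the plane.

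Conversely, that bias gives equality by (2). Its channels are credible exactly when $1-r_i\ge r_i/q$. ∎

### C. Characterizing the best exponent

*Proof of Theorem 3.* Let $\tau(W)=\max_{x\ne x'}\sum_y\min\{w_{xy},w_{x'y}\}$. We have $\Phi(v)\ge\min\{v_x,v_{x'}\}$, and a minimum of products is at least the product of the minima. Hence $P_e\ge\rho_{\min}\tau(W)^n$.

The credible channels with error rate $r$ form a nonempty compact set. Fix a channel $W$ in it that minimizes $\tau$. Then
$$E^*\le-\ln\tau.\tag{9}$$

**For the upper bound in (a):** We use a weighted form of the counting in [10], [11]. By (1), $w_{xy}=\min\{w_{xy},w_{yy}\}\le\tau$ for $x\ne y$. So $\tau>0$, and the sets $\hat S_x$ are defined for $V=W/\tau$. Their pairwise intersections have measure at most $1$.

Write $|\hat S_x|=1+d_x$ and $d=\sum_x\rho_xd_x=r/\tau$. Applying Cauchy–Schwarz to $f=\sum_x\rho_x\mathbf 1_{\hat S_x}$ gives
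$$(1+d)^2\le M\int f^2\le M\Big(1+\sum_x\rho_x^2d_x\Big)\le M(1+\rho_0d).\tag{10}$$
Thus $d^2\le M\rho_0d+M$, and so $d\le\frac12\big(M\rho_0+\sqrt{M^2\rho_0^2+4M}\big)$. This is at most each of the two stated upper bounds, and $re^{E^*}\le d$ by (9).

**For the lower bound in (a):** The star has $\Lambda=(1-1/M)M\rho_0$. For $M\ge7$, let $p$ be the largest prime with $m=p^2+p+1\le M$. Place a plane of order $p$ on the $m$ likeliest outcomes, and set $L_x=\{x\}$ for the others. This linear family has $\Lambda\ge pm/M$, which is $(1-o(1))\sqrt M$ by the prime number theorem. Now apply (2).

**For (b) with $r\le q/(q+1)$:** With $\rho_0=1/M$, inequality (10) reads $d^2+d+1\le M$. So $d\le q$, which gives the bound. If $E^*=\ln(q/r)$, then $d=q$ by (9), and (10) is tight throughout. Hence $\nu=Mf$ equals $q+1$ almost everywhere, and all pairwise intersections have measure $1$. Claim 1 then produces a plane. The converse follows from (2).

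**For (b) with $r>q/(q+1)$:** Put $k=1/(1-r)<M$. The sets $S_x$ of $W$ itself each have measure $1$, and their union has measure $\sum_yw_{yy}=M/k$. So their multiplicity $\nu'$ has mean $k$ on the union, and
$$M(M-1)\tau\ge\int\nu'(\nu'-1)\ge M(k-1).$$
This is a single-observation inequality of the type studied in [5]. Since $k-1=r/(1-r)$, the bound follows from (9).

Suppose that the bound is attained. Then $\nu'=k$ almost everywhere on the union, and all overlaps equal $\tau=(k-1)/(M-1)<1$. Hence $W=QH$, where $Q$ is a $0/1$ matrix and $H=\operatorname{diag}(w_{yy})$. With $J$ the all-ones matrix,
$$QHQ^{\mathsf T}=(1-\tau)I+\tau J.$$
The right side has an inverse of the form $\alpha I+\beta J$. So $Q$ and $H$ are invertible, and every column of $Q$ has $k$ ones. The matrix $H^{-1}=Q^{\mathsf T}(\alpha I+\beta J)Q$ then has constant diagonal $\alpha k+\beta k^2$. As the trace of $H$ is $M/k$, we get $H=I/k$. Every row of $Q$ therefore has $k$ ones, and $Q$ is the incidence matrix of a symmetric design.

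Conversely, given such a design, let $w_{xy}=1/k$ for $y\in L_x$. This channel is credible and has error rate $r$. An error requires all reports to lie in $L_X\cap L_{x'}$ for some $x'\ne X$. So $P_e\le(M-1)(\lambda/k)^n$, where $\lambda/k=(k-1)/(M-1)$, and the bound is attained.

**For (b) with $r$ fixed:** Under a uniform prior, the embedded plane of order $p$ is credible whenever $r\le\frac{p}{p+1}\cdot\frac mM$. This holds for all large $M$. Hence $E^*\ge\ln(\sqrt M/r)-o(1)$, while $q<\sqrt M$ gives the matching upper bound. ∎

## V. Numerical Examples

**Seven outcomes.** Take a uniform prior and $r_i=0.1$. The Fano plane is given by $L_x=\{x,x+1,x+3\}$ modulo $7$. The table evaluates (2), together with plurality voting with random tie-breaking for unbiased BIPs.

| Common bias | $\Lambda$ | $P_e$ for $n=2$ | $P_e$ for $n=3$ |
|---|---|---|---|
| Unbiased | – | $0.1$ | $0.0205$ |
| Star | $6/7$ | $0.01167$ | $0.00136$ |
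| Near-pencil | $11/7$ | $0.00636$ | $0.000405$ |
| Fano plane (optimal) | $2$ | $0.005$ | $0.00025$ |

With three BIPs, the plane improves on unbiased reporting by a factor of $82$. For every $n$, it improves on the star by a factor of $(7/3)^{n-1}$.

**Eight outcomes.** Here the RIC can do better by allowing some disagreements to be ambiguous. Take a uniform prior and $r\le49/72$, and put $\epsilon=24r/49$. On seven outcomes, use the Fano plane with off-diagonal entries $\epsilon$. Let the eighth outcome be misreported as each of the other seven with probability $\epsilon/3$. This channel is credible and has error rate $(14+\frac73)\epsilon/8=r$.

If all reports lie on a Fano line, decide as for the plane. Otherwise, decide the eighth outcome. Under that outcome, each of the seven lines has probability $\epsilon$, so
$$P_e\le\frac{14+7}{8}\,\epsilon^n=\frac{21}{8}\Big(\frac{24r}{49}\Big)^n.\tag{11}$$

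In contrast, a linear family on eight points has at most $24$ incidences. This is a known Zarankiewicz value, and the argument is short. Suppose that an $8\times8$ matrix has $25$ ones and no all-ones $2\times2$ submatrix. Some column meets four rows, and these rows are disjoint in the other seven columns. So some row has at most two ones, and by symmetry so does some column. Deleting both leaves at least $21$ ones in a $7\times7$ matrix.

There are only $21$ pairs of surviving columns. By convexity, exactly $21$ ones remain and their rows cover every pair. Then four ones were deleted, so the deleted row has two ones in surviving columns. That pair is covered twice, a contradiction.

Hence any credible channel supported on a linear family has at most $16$ positive off-diagonal entries. Its unanimous reports alone give $P_e\ge2(r/2)^n$. This exceeds (11) for every $n\ge14$. The optimal bias is therefore not, in general, supported on a linear family.

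## VI. Conclusions

We studied credible, similarly biased BIPs that report an event with $M$ outcomes. At small error rates, the rule of [1] remains optimal exactly as long as one outcome carries at least half of the prior. For a uniform prior, we proved the bound $P_e\ge q\prod_i(r_i/q)$, with $q\approx\sqrt M$. For two or more BIPs with error rates at most $q/(q+1)$, attaining it is equivalent to constructing a projective plane of order $q$.

We have not determined the exact optimum for a uniform prior when no plane exists, or for general priors with $\rho_0<\frac12$ and $M\ge4$. Theorem 3 bounds the exponent in these cases, and the eight-outcome example shows that an exact answer must go beyond linear families.
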